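# Fine-Tuning Is Enough: a complete class theorem for personalized federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare local fine-tuning with all other personalized federated learning algorithms. Clients solve related high-dimensional linear regressions, and their parameters come from a Gaussian population with unknown, bounded center and covariance. The server broadcasts a center and a metric, and a client then solves one ridge regression. For every prior on the population, we show that the excess risk of this procedure over the Bayes-optimal algorithm, *summed over all federation sizes*, is bounded by a constant independent of the dimension. Consequently, any algorithm with $m$ clients is matched to within $C/K$, at every population simultaneously, by fine-tuning with $m+K$ clients. The clients may differ in sample size, noise, and feature distribution, and the population covariance need not be estimable. The proof rests on an exact result: in every dimension, five additional clients with the target's design let an estimator that is affine in the target's labels dominate any given algorithm. Four do not suffice.

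## 1 Introduction

In personalized federated learning, each client has its own prediction problem and too little data to solve it alone. If $L_i$ denotes the risk of client $i$, the goal is the multi-criterion problem

$$
\operatorname*{minimize}_{\hat\theta_1,\dots,\hat\theta_m}\ \big(L_1(\hat\theta_1),\dots,L_m(\hat\theta_m)\big),\tag{1}
$$

where each model may draw on everyone's data. The simplest approach is to learn something global and then fine-tune it locally. More elaborate approaches use meta-learning, joint optimization of all the models, or learned adaptation rules.

Cheng, Chadha, and Duchi [CCD21] introduced a high-dimensional linear model in which such methods can be compared exactly. They found that fine-tuned Federated Averaging has the same limiting risk as a meta-learning method. Its ridge version, RTFA, has the same limiting risk as the proximal method pFedMe. These comparisons raise the question of whether *any* algorithm can do appreciably better than fine-tuning.

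If client parameters follow a known Gaussian law, the answer is no, because the posterior mean is a generalized ridge estimator. The same holds approximately when the law can be estimated accurately. But an unstructured covariance requires at least on the order of $d$ clients, where $d$ is the model dimension. With fewer clients, the predictive law of a new parameter is a complicated mixture of Gaussians, and the optimal estimator is nonlinear in the client's labels. We show that this nonlinearity is worth only a bounded number of clients, whatever the dimension and whatever structure the covariance has.

**Contributions:**

1. **Exact domination** (Sec. 3): Every algorithm is dominated by an explicit estimator that is affine in the target's labels and uses five more clients with the target's design. The number five is sharp.
2. **A complete class theorem** (Sec. 4.1): For heterogeneous clients with independent designs, the Bayes excess risks of ridge fine-tuning in a learned metric have a bounded sum over $m=0,1,2,\dots$. Hence $O(1/\varepsilon)$ extra clients let fine-tuning match the whole risk function of any algorithm to within $\varepsilon$.
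3. **Lower bound and comparison** (Secs. 4.2–4.3): At any single federation size the gap can be of constant order, so the extra clients are needed. When the orientation of the heterogeneity is unknown and $m=o(d)$, no algorithm improves on the RTFA limit of [CCD21].

**Related Work.** The closest papers concern Gaussian or random-effects meta-learning. Konobeev, Kuzborskij, and Szepesvári [KKS21] prove bounds, matching up to a constant factor, for weighted biased ridge regression when the task covariance is known. For unknown covariance they propose an EM method without a risk analysis. Jin, Balasubramanian, and Paul [JBP24] identify the best metric among generalized ridge estimators and estimate it consistently. Without sparsity, their consistency result requires $m\gg d^2$. Our comparison is with all algorithms and uses no consistent estimate.

Chen et al. [CZLS21] give minimax rates that separate averaging from local training. Precise risks are known for ridge regression [Dic16], graph-regularized federated learning [STJ26], and federated spectral shrinkage [LMS26]. Bayes errors are known for matrix sensing under rotationally invariant priors [XMZK25]. These precise results fix a family of estimators or priors.

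Measuring a gap in extra observations goes back to Hodges and Lehmann [HL70], and Bulow and Klemperer [BK96] do the same with bidders. Ridge regression with predictive moments is linear Bayes estimation [Har69]. Our spherical average is the classical Rao–Blackwellization for normal samples. The treatment of heterogeneous clients borrows three ideas: telescoping mutual information from pinning arguments [Mon08], the variance cancellation of $Q$-aggregation [DRZ12], and information bounds on selection bias [RZ16].

## 2 The Linear Model

A *population* is a pair $h=(\theta_0,\Omega)$ with $\theta_0\in\mathbb R^d$ and $\Omega\succeq0$. Given $h$, the clients $j=1,2,\dots$ are independent. Client $j$ holds $D_j=(X_j,y_j)$, where $X_j\in\mathbb R^{n_j\times d}$ and

$$
y_j=X_j\theta_j+\xi_j,\qquad \theta_j\sim N\Big(\theta_0,\frac{r_j^2}{d}\Omega\Big),\qquad \xi_j\sim N(0,\sigma_j^2I).\tag{2}
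$$

The variables $X_j,\theta_j,\xi_j$ are independent. The numbers $r_j,\sigma_j>0$ and the law of $X_j$ are known and do not depend on $h$. This is the model of [CCD21] with Gaussian noise, and with their prior on a sphere replaced by a Gaussian of unknown shape.

We single out one more client, the *target*, and write its variables without subscripts. An *$m$-client algorithm* is any measurable, possibly randomized, function $\hat\theta$ of $D_1,\dots,D_m$ and $(X,y)$. Any member of a federation can be regarded as the target, so this covers each coordinate of (1). With $\Sigma\succ0$ the target's feature covariance, the risk is

$$
L_h(\hat\theta)=\mathbb E_h|\hat\theta-\theta|_\Sigma^2,\qquad |v|_\Sigma^2=v^T\Sigma v.
$$

We write $L_h(\hat\theta\mid X)$ for the risk given $X$, and $L_\pi=\int L_h\,d\pi(h)$ for a prior $\pi$.

Section 3 needs no further conditions. Section 4 uses the following two, for fixed $M\ge1$ and $q>2$.

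**Assumption 1.** Every client, including the target, satisfies:

(a) $n_j\ge2$, and $d/n_j$, $r_j^2$, $\sigma_j^2$ lie in $[1/M,M]$.

(b) The rows of $X_j$ are i.i.d. of the form $\Sigma_j^{1/2}z$, with $I/M\preceq\Sigma_j\preceq MI$. The entries of $z$ are independent, with mean zero, variance one, and $\mathbb E|z_l|^{2q}\le M$.

**Assumption 2.** The population lies in $\mathcal H=\{(\theta_0,\Omega):|\theta_0|^2\le M,\ 0\preceq\Omega\preceq MI\}$.

Clients may be overparameterized, and $\Omega$ may be singular. We assume no relation between $m$ and $d$. Throughout, $c$ and $C$ are positive constants depending only on $M$ and $q$.

## 3 Locally fine-tuning in a learned metric

### 3.1 Metric Fine-Tuning (MFT)

> **Algorithm 1: MFT**
>
> 1. The server computes $\hat\theta_0\in\mathbb R^d$ and $\hat\Omega\succeq0$ from the other clients' data, possibly using randomness, and broadcasts them.
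> 2. With $\lambda=\sigma^2d/(nr^2)$, the target returns
> $$\hat\theta^F=\hat\theta_0+\hat\Omega X^T(X\hat\Omega X^T+n\lambda I)^{-1}(y-X\hat\theta_0).$$

For invertible $\hat\Omega$, the second step minimizes

$$
\frac1{2n}|X\theta-y|^2+\frac\lambda2(\theta-\hat\theta_0)^T\hat\Omega^{-1}(\theta-\hat\theta_0).
$$

RTFA is the case where $\hat\Omega=I$ and $\hat\theta_0$ is the Federated Averaging solution. The broadcast is not allowed to depend on the target's labels. Otherwise the server could send the output of any algorithm as the center.

### 3.2 Clients with a common design

A *twin* is an additional client with the same $X$, $r$, and $\sigma$ as the target, and with its own independent parameter and noise.

**Theorem 1.** *Fix any $d$, $m$, and target design $X$ in model (2).*

*(a) For every $m$-client algorithm $\hat\theta$ there is an estimator $\hat\theta^{\rm aff}=a+By$, with $(a,B)$ computed from the $m$ clients and five twins, such that*

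$$
L_h(\hat\theta^{\rm aff}\mid X)\le L_h(\hat\theta\mid X)\quad\text{for every population }h.
$$

*When the right side is finite, the inequality is strict unless $\hat\theta$ is almost surely affine in $y$.*

*(b) Let $\pi$ be any prior with $\mathbb E|\theta|^2<\infty$, and let $\mathcal G$ be the data of the $m$ clients and five twins. MFT with $\hat\theta_0=\mathbb E[\theta\mid\mathcal G]$ and $\hat\Omega=(d/r^2)\operatorname{Cov}(\theta\mid\mathcal G)$ has Bayes risk at most that of every $m$-client algorithm.*

*(c) Statement (a) is false with four twins in place of five.*

Thus, when all clients share a design, radius, and noise level, fine-tuning with $m+5$ clients is at least as good as the Bayes rule with $m$.

The estimator in (a) is explicit. Freeze the other clients' data and write the algorithm as $f(y)$. Let $z_1,\dots,z_5$ be the twins' label vectors, with mean $\bar z$. Let the columns of $H\in\mathbb R^{5\times4}$ be an orthonormal basis of $\mathbf 1^\perp$, and put $G=[z_1,\dots,z_5]H$. For $u$ uniform on the unit sphere of $\mathbb R^4$, set

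$$
z_u=\bar z+\tfrac2{\sqrt5}Gu,\qquad w_u=\bar z-\tfrac1{2\sqrt5}Gu.
$$

For smooth $f$, the estimator is, coordinate by coordinate,

$$
\mathsf Tf(y)=\mathbb E_u\big[f(z_u)+\nabla f(z_u)^T(y-w_u)\big].\tag{3}
$$

A single gradient can be much noisier than $f$ itself. The spherical average removes enough of this noise at every Hermite degree, by an amount that does not depend on the dimension.

## 4 Heterogeneous clients

Clients with independently drawn designs are not twins. When $n_j<d$, each sees a different part of its parameter, and no fixed number of them reveals $\Omega$. Nevertheless, they can take the place of twins.

### 4.1 Comparison to all algorithms

Given a prior, let $\hat\theta_m^F$ be MFT with the broadcast

$$
(\hat\theta_0,\hat\Omega)=\mathbb E[(\theta_0,\Omega)\mid D_1,\dots,D_m].\tag{4}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every prior $\pi$ on $\mathcal H$ there are numbers $\delta_m\ge0$ with*

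$$
\sum_{m=0}^\infty\delta_m\le C
$$

*such that, for every $m$, every target, and every $m$-client algorithm $\hat\theta$,*

$$
L_\pi(\hat\theta_m^F)\le L_\pi(\hat\theta)+\delta_m.
$$

So there are at most $C/\varepsilon$ federation sizes at which any algorithm can beat fine-tuning by $\varepsilon$. One broadcast serves all targets, whatever their sample sizes, noise levels, and feature distributions.

A comparison with the oracle that knows $h$ could not give this result. For a randomly oriented $\Omega$, all algorithms can stay a constant away from that oracle until $m$ is of order $d$ (see Corollary 1).

The next theorem removes the prior.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) For every target, every $m$-client algorithm $\hat\theta$, and every integer $K\ge1$, there is an MFT rule $\hat\theta^F$ using $D_1,\dots,D_{m+K}$ such that*

$$
L_h(\hat\theta^F)\le L_h(\hat\theta)+\frac CK\quad\text{for all }h\in\mathcal H.
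$$

*(b) Suppose clients $1,\dots,T$ are served in order, and $\hat\theta_i$ is any function of $D_1,\dots,D_i$. There are MFT rules $\hat\theta_i^F$, with broadcasts based on $D_1,\dots,D_{i-1}$, whose total risk over the $T$ clients exceeds that of the $\hat\theta_i$ by at most $C$ at every $h\in\mathcal H$.*

Part (a) compares entire risk functions. If an algorithm adapts to a sparse center, a banded covariance, or any other structure within $\mathcal H$, then some fine-tuning rule adapts as well, up to $C/K$. As $m\to\infty$, the choice $K=\lceil\sqrt m\rceil$ gives vanishing excess risk with $(1+o(1))m$ clients, uniformly in $d$.

### 4.2 Extra clients are necessary

One might hope for a bound on $\delta_m$ that tends to zero uniformly over priors. There is none.

**Theorem 4.** *Let all clients have standard Gaussian features, $n_j=d/2$, and $r_j=\sigma_j=1$. For every $m$ and all sufficiently large even $d$, there is a prior with $\theta_0=0$ and $\Omega\preceq2I$ under which some $m$-client algorithm has Bayes risk at most $0.62$, while every MFT rule using $m$ clients has Bayes risk at least $0.78$.*

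In this example the target's own data are just enough to identify $\Omega$. Theorem 2 shows that, for a given prior, a gap of this size can occur at only boundedly many $m$.

### 4.3 Comparison to ridge-tuned FedAvg

Write $\hat\Sigma=X^TX/n$ and

$$
L^{\rm RTFA}=\frac{\sigma^2}n\,\mathbb E\operatorname{tr}\big[\Sigma(\hat\Sigma+\lambda I)^{-1}\big].
$$

For $\Sigma=I$, its proportional limit is the optimally tuned risk of RTFA and pFedMe found in [CCD21].

**Corollary 1.** *Let Assumptions 1 and 2 hold. Fix $\theta_0$ and a matrix $0\preceq\Lambda\preceq MI$ with $\operatorname{tr}\Lambda=d$. Under $\pi$, let $\Omega=O\Lambda O^T$ with $O$ Haar on $SO(d)$. Then MFT with broadcast $(\theta_0,I)$ has Bayes risk $L^{\rm RTFA}$, and every $m$-client algorithm satisfies*

$$
L_\pi(\hat\theta)\ge L^{\rm RTFA}-C\Big(\frac md+\frac1{\sqrt d}\Big).
$$

With $m=o(d)$, the RTFA limit is therefore unimprovable, even by an algorithm that knows the center and the spectrum of the heterogeneity. When the orientation can be learned, the metric matters. In the setting of Theorem 4 it lowers the limiting risk from about $0.781$ to about $0.618$.

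## 5 Discussion

These results concern statistical performance. They make the client's work a single ridge regression, but the server rule (4) may be expensive to compute. The Gaussian population also matters: for a known non-Gaussian population and $X=I$, the posterior mean is not affine, and extra clients cannot close the gap. Finally, Theorem 1 allows any $\Omega$, whereas Theorems 2 and 3 bound its operator norm. We do not know whether the bound $\operatorname{tr}\Omega\le Md$ would suffice there.

## A Proofs

### A.1 Additional Notation

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm (the Euclidean norm on vectors), and $\mathrm I(\cdot\,;\cdot)$ for mutual information. For $\Gamma\succeq0$, let

$$
\varphi(\Gamma)=\operatorname{tr}\big[\Gamma^2(I+\Gamma)^{-1}\big].
$$

Except in the proof of Theorem 1, we rescale. Put $\mu=\sqrt d\,\theta_0$, $\vartheta_j=\sqrt d\,\theta_j$, and $A_j=X_j/(\sigma_j\sqrt d)$, and divide the labels and noise by $\sigma_j$. Then

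$$
y_j=A_j\vartheta_j+\xi_j,\qquad \vartheta_j\sim N(\mu,r_j^2\Omega),\qquad \xi_j\sim N(0,I).
$$

The loss is $|\hat\vartheta-\vartheta|_\Sigma^2/d$. MFT with broadcast $(\mu',\Omega')$ returns

$$
\mu'+V'A^T(AV'A^T+I)^{-1}(y-A\mu'),\qquad V'=r^2\Omega'.\tag{5}
$$

Let $\mathcal F_j=(D_1,\dots,D_j)$, and let $\mu_j,\Omega_j$ be the posterior means of $\mu,\Omega$ given $\mathcal F_j$. For an additional observation $W$, let $\mu_j^W,\Omega_j^W$ be the posterior means given $(\mathcal F_j,W)$, and let $\Gamma_j^W=\operatorname{Cov}(\mu\mid\mathcal F_j,W)$.

### A.2 Some useful results from previous work

**(F1)** The Donsker–Varadhan inequality [PW25]: if $\mathbb E[e^{g(w,Y,\mathcal C)}\mid\mathcal C]\le1$ for every $w$, then $\mathbb E\,g(W,Y,\mathcal C)\le\mathrm I(W;Y\mid\mathcal C)$.

**(F2)** Let $Z\in\mathbb R^{n\times d}$ have independent centered entries with variance one and $2q$-th moments at most $M$. Then $\mathbb E\|Z\|\le C(\sqrt n+\sqrt d)$ by [Lat05]. By [LT91, Thm. 6.20],

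$$
\mathbb E\|Z\|^{2q}\le C\big[(\mathbb E\|Z\|)^{2q}+\mathbb E\max|Z_{kl}|^{2q}\big].
$$

**(F3)** For $\Omega=O\Lambda O^T$ as in Corollary 1 and fixed $B$,

$$
\log\mathbb E\exp\langle\Omega-I,B\rangle\le C\|B\|_F^2/d.
$$

This is concentration on $SO(d)$ [Mec19, Ch. 5] for a centered $2M\|B\|_F$-Lipschitz function.

**(F4)** Consider a channel $\Omega\mapsto P_\Omega$ and a uniformly chosen message among $N$ codewords [PW25]. If the codewords are i.i.d. from $\nu$ and $\bar P=\int P_\Omega\,d\nu$, the average error probability of optimal decoding is at most $\mathbb P(\log\frac{dP_\Omega}{d\bar P}\le t)+Ne^{-t}$. For any code, decoder, and reference law $P_*$, the success probability is at most $\mathbb P(\log\frac{dP_\Omega}{dP_*}>t)+e^t/N$.

### A.3 Useful Lemmas

**Lemma 1.** *To each Borel $f:\mathbb R^n\to\mathbb R$ one can assign functions $a_f,b_f$ of five points of $\mathbb R^n$ with the following property. Let $\gamma$ be any nondegenerate Gaussian law with $f\in L^2(\gamma)$, and let $\Pi$ be the projection onto affine functions in $L^2(\gamma)$. If $y,z_1,\dots,z_5$ are i.i.d. from $\gamma$, then $\mathsf Tf=a_f(z_{1:5})+b_f(z_{1:5})^Ty$ is linear in $f$ and satisfies*

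$$
\mathbb E[\mathsf Tf\mid y]=\Pi f(y),\qquad \mathbb E\big(\mathsf Tf-\Pi f(y)\big)^2\le0.93\,\mathbb E\big(f(y)-\Pi f(y)\big)^2.\tag{6}
$$

*Proof.* First let $f$ be a polynomial and define $\mathsf T$ by (3). This formula commutes with invertible affine changes of variable, so we may take $\gamma=N(0,I)$. Then $\sqrt5\,\bar z$ and the columns of $G$ are independent standard Gaussian vectors.

For unit vectors $u,u'$, put $\zeta=u^Tu'$ and $\rho=(1+4\zeta)/5$. Then

$$
\operatorname{Cov}(z_u,z_{u'})=\rho I,\qquad \operatorname{Cov}(w_u,z_{u'})=\frac{1-\rho}4I,\qquad \operatorname{Cov}(w_u,w_{u'})=\frac{3+\rho}{16}I.
$$

In particular, $z_u\sim\gamma$ is independent of $w_u$. So $\mathbb E[\mathsf Tf\mid y]=\mathbb Ef+(\mathbb E\nabla f)^Ty$, which equals $\Pi f(y)$ by Gaussian integration by parts. Also $\mathsf T$ fixes affine functions, since $\mathbb E_uz_u=\mathbb E_uw_u$.

Let $e_s(z)=\exp(s^Tz-|s|^2/2)$ and $x=s^Tt$. The weight $e_s(z_u)e_t(z_{u'})$ has expectation $e^{\rho x}$. Tilting by it preserves covariances and moves the means of $w_u$ and $w_{u'}$ to $(1-\rho)t/4$ and $(1-\rho)s/4$. Hence, with $u,u'$ independent and uniform,

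$$
\mathbb E[\mathsf Te_s\,\mathsf Te_t]=\mathbb E\,e^{\rho x}\Big[\Big(1-\frac{1-\rho}4x\Big)^2+\frac{19+\rho}{16}x\Big]=\sum_{k\ge0}\omega_k\frac{x^k}{k!},
$$

where

$$
\omega_k=\mathbb E\Big[\rho^k+k\rho^{k-1}\frac{11+9\rho}{16}+k(k-1)\rho^{k-2}\frac{(1-\rho)^2}{16}\Big].\tag{7}
$$

The functions $e_s$ generate the Hermite polynomials, and $\mathbb E[e_se_t]=e^x$. Comparing coefficients in $s$ and $t$ gives

$$
\mathbb E(\mathsf Tf)^2=\sum_k\omega_k\,\mathbb Ef_k^2,
$$

where $f_k$ is the Hermite component of degree $k$. Since $\mathsf Tf-\Pi f=\mathsf T(f-\Pi f)$, it remains to show $\omega_k\le0.93$ for $k\ge2$.

The density of $\zeta$ is $\frac2\pi\sqrt{1-\zeta^2}$. So the first four moments of $\rho$ are $\frac15,\frac15,\frac{13}{125},\frac{57}{625}$, and

$$
\omega_0=\omega_1=1,\qquad\omega_2=\tfrac45,\qquad\omega_3=\tfrac{82}{125},\qquad\omega_4=\tfrac{403}{625}.
$$

The density of $\rho$ is supported on $[-0.6,1]$ and is at most $\min\{0.8,\,1.26\sqrt{1-\rho}\}$. Jensen's inequality gives $\int_0^1k\rho^{k-1}\sqrt{1-\rho}\,d\rho\le(k+1)^{-1/2}$. Thus the three terms of (7) contribute, on $[0,1]$, at most

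$$
\frac{0.8}{k+1}+\frac{1.575}{\sqrt{k+1}}+\frac{0.1}{k+1}.
$$

On $[-0.6,0]$ they contribute at most

$$
0.8\Big[\frac{0.6^{k+1}}{k+1}+\frac{11}{16}\,0.6^k+0.16\,k\,0.6^{k-1}\Big].
$$

Both bounds decrease for $k\ge5$. At $k=5$ they are below $0.794$ and $0.133$. This proves (6) for polynomials.

For general $f$, we need a definition that does not refer to $\gamma$. Put $F(\bar z,G)=\mathbb E_uf(z_u)$. For polynomials, (3) reads

$$
\mathsf Tf=F+\tfrac14\langle G,\nabla_GF\rangle+(\nabla_{\bar z}F)^T(y-\bar z).\tag{8}
$$

Let polynomials $p_l$ converge to $f$ in $L^2(\gamma)$. Their averages converge to $F$ in $L^2(\gamma^{\otimes5})$, by Jensen's inequality. The sequence $\mathsf Tp_l$ is Cauchy in $L^2$. As $\gamma$ is nondegenerate, its coefficients converge in $L^2(\gamma^{\otimes5})$, and hence locally in $L^1$.

It follows that the distributions $\nabla_{\bar z}F$ and $\langle G,\nabla_GF\rangle$ are locally integrable functions, and that (8) equals $\lim\mathsf Tp_l$. We take (8) as the definition, and (6) passes to the limit. To fix versions, use the pointwise limits of mollifications, with value zero wherever an integral or limit does not exist. These versions are jointly measurable when $f$ depends measurably on other data. ∎

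**Lemma 2.** *Under Assumption 1, the following hold for each client.*

*(a) $\mathbb E\|A_j\|^{2q}\le C$.*

*(b) There is $L\le C$ such that, with $\chi_j=\mathbf 1\{\|A_j\|\le L\}$, every vector $v$ and symmetric $\Delta$ satisfy*

$$
\mathbb E\,\chi_j|A_jv|^2\ge c|v|^2,\qquad \mathbb E\,\chi_j\|A_j\Delta A_j^T\|_F^2\ge c\|\Delta\|_F^2.
$$

*(c) There is a function $\tilde\mu_j$ of $D_j$ with $\mathbb E[\tilde\mu_j\mid h]=\mu$ and $\operatorname{Cov}(\tilde\mu_j\mid h)\preceq CI$ for all $h\in\mathcal H$.*

*Proof.* Part (a) follows from (F2), since $\mathbb E\max|Z_{kl}|^{2q}\le Mn_jd$.

For (b), let $a_k$ be the rows of $A_j$ and $\kappa=\max(3,M)$. Independence of the entries gives $\mathbb E(a_k^Tv)^4\le\kappa(\mathbb E(a_k^Tv)^2)^2$. Conditioning on one row and using Minkowski's inequality gives, for $k\ne l$,

$$
\mathbb E(a_k^T\Delta a_l)^4\le\kappa^2\big(\mathbb E(a_k^T\Delta a_l)^2\big)^2.
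$$

By (a), we can choose $L$ with $\mathbb P(\chi_j=0)\le1/(4\kappa^2)$. For $Y=a_k^Tv$ or $Y=a_k^T\Delta a_l$, Cauchy–Schwarz then gives $\mathbb E\chi_jY^2\ge\frac12\mathbb EY^2$. These second moments are at least $c|v|^2/d$ and $c\|\Delta\|_F^2/d^2$, respectively. Sum over $k$, or over $k\ne l$.

For (c), take $\tilde\mu_j=(\mathbb EA_j^TA_j)^{-1}A_j^Ty_j$. The inverted matrix has spectrum in $[c,C]$. Given $\vartheta_j$, the mean of $\tilde\mu_j$ is $\vartheta_j$. Its variance in a unit direction is at most $C(1+|\vartheta_j|^2/d)$, by the fourth moment bound. Now average over $\vartheta_j$. ∎

**Lemma 3.** *Fix $A$. Let $\vartheta$ have mean $\bar\mu$ and covariance $V=r^2\bar\Omega+\Gamma$, with $\bar\Omega,\Gamma\succeq0$, and let $y=A\vartheta+\xi$. The best affine estimator of $\vartheta$ is (5) with $(\mu',V')=(\bar\mu,V)$. If $r^2,\|\Sigma\|,\|\Omega'\|\le M$, the risk of MFT with broadcast $(\mu',\Omega')$ exceeds the best affine risk by at most*

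$$
\frac Cd(1+\|A\|)^4\Big[|\bar\mu-\mu'|^2+\|\bar\Omega-\Omega'\|_F^2+\varphi(\Gamma)\Big].
$$

*Proof.* Put $S=AVA^T+I$ and $J=VA^TS^{-1}$, and define $J'$ likewise from $V'$. The residual $\vartheta-\bar\mu-J(y-A\bar\mu)$ is orthogonal to all affine functions of $y$. This proves the first claim. It also shows that the excess risk is the mean squared distance between the two estimators.

Their difference is $(I-J'A)(\bar\mu-\mu')+(J-J')(y-A\bar\mu)$, and

$$
(J-J')S=(I-J'A)(V-V')A^T.
$$

Since $\|J'\|\le\|V'\|^{1/2}/2$, the excess risk is at most

$$
\frac Cd(1+\|A\|)^2\Big[|\bar\mu-\mu'|^2+\|A\|^2\|\bar\Omega-\Omega'\|_F^2+\|\Gamma A^TS^{-1/2}\|_F^2\Big].
$$

With $t=\max(1,\|A\|^2)$, the bound $S\succeq I+A\Gamma A^T$ gives

$$
\Gamma^{1/2}A^TS^{-1}A\Gamma^{1/2}\preceq I-(I+t\Gamma)^{-1}\preceq t\,\Gamma(I+\Gamma)^{-1}.
$$

So the last term in brackets is at most $t\varphi(\Gamma)$. ∎

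The next lemma bounds the total effect that a piece of side information can have on the posterior means.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $W$ be independent of the clients given $h$. Define*

$$
\mathcal E_m(W)=\mathbb E\Big[|\mu_m^W-\mu_m|^2+\|\Omega_m^W-\Omega_m\|_F^2+\varphi(\Gamma_m^W)\Big].
$$

*Then $\sum_{m\ge0}\mathcal E_m(W)\le C\big(d+\mathrm I(W;h)\big)$.*

*Proof.*

> **Proof Outline**
>
> **Step 1.** Bound the $\varphi$ terms by the decrease of posterior variance.
>
> **Step 2.** Resample $W$ from its posterior to obtain a one-client inequality.
>
> **Step 3.** Apply this inequality to the center.
>
> **Step 4.** Apply it to the covariance.

Put $I_j=\mathrm I(W;D_j\mid\mathcal F_{j-1})$. The chain rule and the orthogonality of martingale increments give

$$
\sum_jI_j\le\mathrm I(W;h),\qquad \sum_j\mathbb E\Big[|\mu_j-\mu_{j-1}|^2+\|\Omega_j-\Omega_{j-1}\|_F^2\Big]\le Cd.\tag{9}
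$$

**Step 1.** Condition on $(\mathcal F_{j-1},W)$ and write $\Gamma=\Gamma_{j-1}^W$. By Lemma 2(c), $\tilde\mu_j$ has cross-covariance $\Gamma$ with $\mu$, and covariance at most $\Gamma+CI$. The estimator

$$
\mu_{j-1}^W+\Gamma(\Gamma+CI)^{-1}(\tilde\mu_j-\mu_{j-1}^W)
$$

therefore has mean squared error at most $\operatorname{tr}\Gamma-c\varphi(\Gamma)$. The posterior mean $\mu_j^W$ does at least as well, so

$$
c\,\mathbb E\varphi(\Gamma_{j-1}^W)\le\mathbb E\operatorname{tr}\Gamma_{j-1}^W-\mathbb E\operatorname{tr}\Gamma_j^W.
$$

Summing gives $\sum_m\mathbb E\varphi(\Gamma_m^W)\le Cd$.

**Step 2.** Fix $j$, and drop this subscript from $A,y,r,\chi$. Let $Z$ be a bounded vector or matrix function of $(h,A)$. Set

$$
Z_0=\mathbb E[Z\mid\mathcal F_{j-1},A],\qquad Z_w=\mathbb E[Z\mid\mathcal F_{j-1},A,W=w],\qquad Z_+=\mathbb E[Z\mid\mathcal F_j].
$$

Draw $W'$ from the law of $W$ given $\mathcal F_j$, conditionally independently of $(h,W)$. Put $B=Z_W-Z_{W'}$.

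Given $\mathcal F_j$, the variable $Z_{W'}$ is independent of $(Z,Z_W)$ and has the law of $Z_W$. Hence

$$
\mathbb E\|Z-Z_{W'}\|_F^2\ge\mathbb E\|Z-Z_+\|_F^2+\tfrac12\mathbb E\|B\|_F^2.
$$

For the same reason, every square integrable function $U$ of $\mathcal F_j$ satisfies

$$
\mathbb E\|Z-Z_{W'}\|_F^2-\mathbb E\|Z-Z_W\|_F^2=2\mathbb E\langle Z,B\rangle=2\mathbb E\langle Z-U,B\rangle.
$$

Combine these two relations and apply Pythagoras' theorem relative to $Z_0$. This yields

$$
\mathbb E\|Z_W-Z_0\|_F^2\le\mathbb E\|Z_+-Z_0\|_F^2+2\mathbb E\langle Z-U,B\rangle-\tfrac12\mathbb E\|B\|_F^2.\tag{10}
$$

We will bound the inner product using (F1), with $\mathcal C=(\mathcal F_{j-1},A,h,W)$. Note that $B$ is a function of $(W',\mathcal C)$. By the construction of $W'$,

$$
\mathrm I(W';y\mid\mathcal C)\le\mathrm I(W';y,h,W\mid\mathcal F_{j-1},A)=\mathrm I(W';y\mid\mathcal F_{j-1},A)=I_j.\tag{11}
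$$

Given $\mathcal C$, the vector $e=y-A\mu$ is $N(0,S)$ with $S=I+r^2A\Omega A^T$. When $\chi=1$, we have $\|S\|\le s_0:=1+M^2L^2$.

**Step 3.** Take $Z=\chi A\mu$ and $U=\chi y$. For a fixed value of $W'$,

$$
\log\mathbb E[e^{-\eta\langle e,B\rangle}\mid\mathcal C]\le\eta^2s_0|B|^2/2.
$$

With $\eta=1/(2s_0)$, (F1) and (11) give $2\mathbb E\langle Z-U,B\rangle\le\frac12\mathbb E|B|^2+4s_0I_j$. Insert this in (10). Since $A$ is independent of $(\mathcal F_{j-1},W,h)$, Lemma 2(b) yields

$$
c\,\mathbb E|\mu_{j-1}^W-\mu_{j-1}|^2\le L^2\,\mathbb E|\mu_j-\mu_{j-1}|^2+4s_0I_j.
$$

By (9), these terms have sum at most $C(d+\mathrm I(W;h))$.

**Step 4.** Take

$$
Z=\chi r^2A\Omega A^T,\qquad U=\chi\big[(y-A\mu_{j-1})(y-A\mu_{j-1})^T-I\big].
$$

Now $B$ is symmetric, vanishes when $\chi=0$, and has $\|B\|\le s_0$. With $b=A(\mu-\mu_{j-1})$,

$$
\langle Z-U,B\rangle=-Y-b^TBb,\qquad Y=e^TBe-\operatorname{tr}(BS)+2b^TBe.
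$$

A standard normal $g$ satisfies $\log\mathbb E\exp(\alpha(g^2-1)+\beta g)\le2\alpha^2+\beta^2$ for $|\alpha|\le1/4$. Take $\eta=1/(16s_0^2)$ and diagonalize $S^{1/2}BS^{1/2}$. For a fixed value of $W'$, this gives

$$
\log\mathbb E[e^{-\eta Y}\mid\mathcal C]\le2\eta^2s_0^2\|B\|_F^2+4\eta^2s_0|Bb|^2.
$$

By (F1) and (11),

$$
2\mathbb E\langle Z-U,B\rangle\le CI_j+\tfrac14\mathbb E\|B\|_F^2+\mathbb E\big[(\mu-\mu_{j-1})^TQ(\mu-\mu_{j-1})\big],\tag{12}
$$

where $Q=A^T\big(B^2/(2s_0)-2B\big)A$. This matrix satisfies $\|Q\|\le C$ and $\|Q\|_F\le C\|B\|_F$.

The matrix $Q$ is a function of $(\mathcal F_j,W,W')$. Given these variables, $\mu$ has mean $\mu_j^W$ and covariance $\Gamma_j^W$. So the last term of (12) is at most

$$
C\,\mathbb E|\mu_j^W-\mu_{j-1}|^2+\mathbb E\operatorname{tr}(Q\Gamma_j^W).
$$

For any $\Gamma\succeq0$, splitting its spectrum at $1$ gives

$$
\operatorname{tr}(Q\Gamma)\le\|Q\|_F\sqrt{2\varphi(\Gamma)}+2\|Q\|\varphi(\Gamma)\le\tfrac14\|B\|_F^2+C\varphi(\Gamma).
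$$

The terms in $\|B\|_F^2$ now cancel in (10). By Lemma 2(b),

$$
\mathbb E\|\Omega_{j-1}^W-\Omega_{j-1}\|_F^2\le C\Big(I_j+\mathbb E\big[\|\Omega_j-\Omega_{j-1}\|_F^2+|\mu_j^W-\mu_j|^2+|\mu_j-\mu_{j-1}|^2+\varphi(\Gamma_j^W)\big]\Big).
$$

Sum over $j$, using (9) and Steps 1 and 3. ∎

### A.4 Proof of Theorem 1

**(a)** Condition on $X$, the other clients' data, and the algorithm's randomness, and write the algorithm as $f(y)$. Let $\hat\theta^{\rm aff}=\mathsf Tf$, applying Lemma 1 to each coordinate with the twins' labels as $z_1,\dots,z_5$. This estimator does not depend on $h$.

Fix an $h$ at which the algorithm has finite risk. The labels of the target and its twins are i.i.d. from a nondegenerate Gaussian $\gamma$, and $f\in L^2(\gamma)$ almost surely. Since $\mathbb E_h[\theta\mid y]$ is affine in $y$,

$$
\mathbb E|f-\theta|_\Sigma^2=\mathbb E|\Pi f-\theta|_\Sigma^2+\mathbb E|f-\Pi f|_\Sigma^2.
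$$

Since $\mathbb E[\mathsf Tf\mid y,\theta]=\Pi f(y)$,

$$
\mathbb E|\mathsf Tf-\theta|_\Sigma^2=\mathbb E|\Pi f-\theta|_\Sigma^2+\mathbb E|\mathsf Tf-\Pi f|_\Sigma^2.
$$

Apply (6) to the coordinates of $\Sigma^{1/2}f$. The risk falls by at least $0.07\,\mathbb E|f-\Pi f|_\Sigma^2$.

**(b)** Integrate (a) against $\pi$. Given $\mathcal G$ and any independent randomness, the stated MFT rule is the best affine estimator, by the first claim of Lemma 3.

**(c)** Take $m=0$, $d=2$, $X=(1,0)$, $\sigma=1$, and $\Sigma=I$. Write the law of $\theta$ as $N((t_1,t_2),V)$ with $V\succ0$. Each label is then $N(t_1,v)$, where $v=1+V_{11}$. Consider the algorithm $\hat\theta=(0,y^2)$. Suppose an affine estimator based on four twins dominates it, and let $a+by$ be its second coordinate.

The difference of the two risks is a function of $(t_1,v)$ plus

$$
-2\,\mathbb E\big[(a+by-y^2)\big(t_2+V_{12}(y-t_1)/v\big)\big].
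$$

For fixed $(t_1,v)$, both $t_2$ and $V_{12}$ range over all of $\mathbb R$. Domination forces their coefficients to vanish. Thus $\mathbb Eb=2t_1$ and $\mathbb Ea=v-t_1^2$ for all $t_1\in\mathbb R$ and $v>1$.

The twins' sample mean $\bar z$ and unbiased sample variance $s^2$ are complete and sufficient for this family. By the Lehmann–Scheffé theorem, the second moments of $b$ and $a$ are at least those of $2\bar z$ and $\frac54s^2-\bar z^2$. At $t_1=0$, this gives

$$
\mathbb E(a+by)^2=\mathbb Ea^2+v\,\mathbb Eb^2\ge\tfrac{13}6v^2+v^2=\mathbb Ey^4+\tfrac16v^2.
$$

So the affine estimator loses at least $v^2/6$ in the second coordinate. It gains at most $V_{11}$ in the first. Taking $V_{11}\le1/6$ contradicts domination. ∎

### A.5 Proof of Theorem 2

**Step 1: side information from which twins can be simulated.** For each integer $s\ge0$, put $\tau_s=2^{-s}/M$. Given $h$, let $W^{(s)}=(v_1,\dots,v_{10})$ consist of independent $N(\mu,\Omega/M+\tau_s^2I)$ vectors, independent of all clients.

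Each $v_l$ is a signal of mean squared length at most $(M+1)d$, plus $N(0,\tau_s^2I)$ noise. The Gaussian capacity bound gives

$$
\mathrm I(W^{(s)};h)\le5d\log\big(1+(M+1)/\tau_s^2\big)\le Cd(1+s).
$$

Hence, by Lemma 4,

$$
\sum_m\mathcal E_m(W^{(s)})\le Cd(1+s).\tag{13}
$$

Condition on the target design $A$, and let $s\ge0$ be the least integer with $\|A\|\le2^s$. Since $Mr^2\ge1$, we can choose a real $t$ with $t^2+(1-t)^2=Mr^2$. Given $h$, the five vectors $tv_{2l-1}+(1-t)v_{2l}$ are independent with law $N(\mu,r^2\Omega+Mr^2\tau_s^2I)$.

Multiply each by $A$ and add independent Gaussian noise with covariance $I-Mr^2\tau_s^2AA^T$. This matrix is positive semidefinite by the choice of $s$. The resulting vectors are distributed exactly as the labels of five twins.

**Step 2: comparison of risks.** Write $W=W^{(s)}$. By Theorem 1(a), the Bayes risk given $A$ of any $m$-client algorithm is at least that of an affine estimator whose coefficients depend on $(\mathcal F_m,W,A)$ and independent randomness.

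Given these variables, $\vartheta$ has mean $\mu_m^W$ and covariance $r^2\Omega_m^W+\Gamma_m^W$. Lemma 3, with broadcast $(\mu_m,\Omega_m)$, therefore gives

$$
\begin{aligned}
L_\pi(\hat\theta_m^F\mid A)-L_\pi(\hat\theta\mid A)
&\le\frac Cd(1+\|A\|)^4\,\mathcal E_m(W^{(s)})\\
&\le\frac Cd(1+\|A\|)^{2q}\sum_{k\ge0}2^{-(2q-4)k}\,\mathcal E_m(W^{(k)}).
\end{aligned}
$$

**Step 3: summation.** Average over $A$ using Lemma 2(a). The claimed inequality holds with

$$
\delta_m=\frac Cd\sum_{k\ge0}2^{-(2q-4)k}\,\mathcal E_m(W^{(k)}),
$$

which does not depend on the target. Since $q>2$, (13) gives

$$
\sum_m\delta_m\le C\sum_{k\ge0}2^{-(2q-4)k}(1+k)\le C.\qquad∎
$$

### A.6 Proof of Theorem 3

The set $\mathcal H$ is compact and convex. Consider randomized server rules with values in $\mathcal H$; these include (4). Their risk functions form a convex set.

Each such risk function is continuous in $h$. Indeed, the risk of a fixed broadcast is jointly continuous in the broadcast and $h$, by dominated convergence. The law of the server's data is continuous in total variation, by Scheffé's lemma.

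The risk of an arbitrary algorithm is lower semicontinuous. To see this, write it as the integral of

$$
\big|\hat\theta-\mathbb E_h[\theta\mid X,y]\big|_\Sigma^2+\operatorname{tr}\big(\Sigma\operatorname{Cov}_h(\theta\mid X,y)\big)
$$

against the data density. Both factors are nonnegative and continuous in $h$, so Fatou's lemma applies.

**(a)** Let $\mathcal R$ be the convex set of functions $h\mapsto L_h(\hat\theta^F)-\psi(h)$, where $\hat\theta^F$ uses $m+K$ clients and $\psi$ is continuous with $\psi(h)\le L_h(\hat\theta)$. Let $C_0$ be the constant of Theorem 2, and put $\varepsilon=2C_0/K$.

For any prior $\pi$, some $k\in\{m,\dots,m+K\}$ has $\delta_k\le C_0/K$. Regard $\hat\theta$ as a $k$-client algorithm and apply Theorem 2. A nonnegative lower semicontinuous function is an increasing limit of continuous functions, so some $g\in\mathcal R$ has $\int g\,d\pi<\varepsilon$.

Suppose $\mathcal R$ were disjoint from the open convex set $\{g:\max_{\mathcal H}g<\varepsilon\}$. The Hahn–Banach and Riesz theorems would then give a probability measure $\pi$ with $\int g\,d\pi\ge\varepsilon$ for all $g\in\mathcal R$. This contradicts the preceding paragraph, so some $g\in\mathcal R$ is below $\varepsilon$ everywhere.

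**(b)** Apply the same separation argument to sums of $T$ risk functions. For each prior, Theorem 2 bounds the total excess by $\sum_{m<T}\delta_m\le C_0$. ∎

### A.7 Proof of Theorem 4

Let $\nu$ be the law of $2P$, where $P$ is a uniformly random projection of rank $d/2$. Let $P_\Omega^k$ be the law of the data of $k$ clients, and let $\bar P^k=\int P_\Omega^k\,d\nu$. All limits are as $d\to\infty$ with $m$ and $k$ fixed.

**Step 1: the information per client.** By rotation invariance, the law of $\log(dP_\Omega^1/dP_I^1)$ under $P_\Omega^1$ is the same for every $\Omega$ in the support of $\nu$. Take $\Omega$ diagonal and split $A=[A^{(1)},A^{(2)}]$ into square blocks. Put $S=I+2A^{(1)}A^{(1)T}$ and $S_I=I+AA^T$. The log-likelihood ratio is

$$
\tfrac12\big[\log\det S_I-\log\det S+y^T(S_I^{-1}-S^{-1})y\big].
$$

Given $A$, the quadratic term has variance $O_P(d)$ and mean

$$
\operatorname{tr}\big[S_I^{-1}(A^{(1)}A^{(1)T}-A^{(2)}A^{(2)T})\big].
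$$

This mean has expectation zero by symmetry, and variance $O(1)$ by the Gaussian Poincaré inequality. By the Marchenko–Pastur law, the log-likelihood ratio divided by $d$ thus converges in probability to a constant $R$.

We have $R>0$. Indeed, the conditional expectation of the ratio is the relative entropy of $N(0,S)$ from $N(0,S_I)$. With probability tending to one, this is at least $c\|S-S_I\|_F^2\ge cd$.

Next, $D_{\rm KL}(\bar P^k\|P_I^k)$ is at most the relative entropy between the two laws of $(\vartheta_1,\dots,\vartheta_k)$. Both laws are orthogonally invariant, so this equals the relative entropy between their Gram matrices. These have laws $\mathrm{Wishart}_k(d/2,2I)$ and $\mathrm{Wishart}_k(d,I)$.

By the Bartlett decomposition, that relative entropy is a finite sum. Its terms compare $N(0,2)$ with $N(0,1)$, or $2\chi^2_{d/2-l}$ with $\chi^2_{d-l}$ for $0\le l<k$. Each term is bounded, by Stirling's formula. Hence $\log(d\bar P^k/dP_I^k)=O_P(1)$, and

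$$
\frac1d\log\frac{dP_\Omega^k}{dP_I^k}\to kR,\qquad\frac1d\log\frac{dP_\Omega^k}{d\bar P^k}\to kR\quad\text{in probability.}\tag{14}
$$

**Step 2: the prior.** Draw $N=\lceil e^{(m+1/2)Rd}\rceil$ codewords independently from $\nu$, and let $\pi$ be uniform on them. Apply (F4) and (14), with $t=(m+\frac34)Rd$ for decoding and $t=(m+\frac14)Rd$ for the converse. Also apply (F3) and a union bound over pairs of codewords. We obtain a sequence of codebooks with three properties:

1. From $m+1$ clients, $\Omega$ can be decoded with error probability $o(1)$.
2. From $m$ clients, every decoder has success probability $o(1)$.
3. Distinct codewords satisfy $|\langle\Omega-I,\Omega'-I\rangle|=O(\sqrt{\log N})=o(d)$.

Let $\Omega'$ be a posterior draw given $\mathcal F_m$. It is a decoder, and $\|\Omega-I\|_F^2=d$. So properties 2 and 3 give

$$
\mathbb E\|\Omega_m-I\|_F^2=\mathbb E\langle\Omega-I,\Omega'-I\rangle=o(d).
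$$

**Step 3: the risks.** By Lemma 3, every MFT rule using $m$ clients has Bayes risk at least that of the broadcast $(0,I)$, minus $o(1)$. By rotation invariance and the Marchenko–Pastur law, the latter risk is

$$
\frac1d\,\mathbb E\operatorname{tr}(I+A^TA)^{-1}\to\frac{\sqrt{17}-1}4>0.78.
$$

An unrestricted algorithm can decode $\Omega$ from the $m$ clients together with the target, and then fine-tune with the decoded matrix. Its loss has bounded second moment, so decoding failures contribute $o(1)$. Its risk is therefore

$$
\frac2d\,\mathbb E\operatorname{tr}\big(I+2A^{(1)T}A^{(1)}\big)^{-1}+o(1)\to\frac{\sqrt5-1}2<0.62.\qquad∎
$$

### A.8 Proof of Corollary 1

Since $\mathbb E\Omega=I$, the broadcast $(\theta_0,I)$ has the same Bayes risk as it would if $\Omega=I$. That risk is $L^{\rm RTFA}$.

The Gaussian capacity bound gives

$$
\mathrm I(\Omega;\mathcal F_k)\le\tfrac12\sum_{j\le k}\mathbb E|A_j\vartheta_j|^2\le Ckd.
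$$

Apply (F1) and (F3) with $B=\eta(\Omega_k-I)$. Since $\mathbb E\langle\Omega-I,\Omega_k-I\rangle=\mathbb E\|\Omega_k-I\|_F^2$, we get

$$
(\eta-C\eta^2/d)\,\mathbb E\|\Omega_k-I\|_F^2\le Ckd.
$$

Taking $\eta$ to be a small multiple of $d$ gives $\mathbb E\|\Omega_k-I\|_F^2\le Ck$.

The center is known, so $\hat\theta_k^F$ is the best affine estimator given $\mathcal F_k$. Lemmas 3 and 2(a) then give $L^{\rm RTFA}\le L_\pi(\hat\theta_k^F)+Ck/d$. By Theorem 2, some $k$ between $m$ and $m+\lceil\sqrt d\rceil$ satisfies $L_\pi(\hat\theta_k^F)\le L_\pi(\hat\theta)+C/\sqrt d$. Combining the two bounds proves the claim. ∎
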